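\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\cc}{{\bf c}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}

\begin{document}
\title{Parametric RDT gives the \emph{Lipschitz} algorithmic threshold\\ of binary perceptrons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic conjectured that the stationary values of the fully lifted random dual, evaluated with an \emph{arbitrarily ordered} $\cc$-sequence, determine the algorithmic threshold of the symmetric binary perceptron (SBP). We prove this with the threshold taken over Lipschitz algorithms, as characterized by Huang, Sellke, and Sun. The proof covers every Gaussian binary perceptron whose constraint set is an interval, including the asymmetric perceptron and the negative Hopfield model. \textbf{\emph{(i)}} On any lifting level and for any ordering of a nonnegative $\cc$, every stationary value is a lower bound on the residual energy that Lipschitz algorithms can reach. \textbf{\emph{(ii)}} Level $r$ has a stationary value whose positive part is within $O(r^{-1/6})$ of that energy. As in Stojnic's computations, stationary values include limits in which entries of $\cc$ diverge. \textbf{\emph{(iii)}} Consequently, the level $r$ capacity estimates decrease to the Lipschitz threshold. Below their limit the SBP is solvable in polynomial time. Hardness above the limit for \emph{all} polynomial time algorithms remains open.

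\bigskip\noindent{\bf Index Terms: Binary perceptrons; fl-RDT; Statistical-computational gaps; Stochastic control.}

\section{Introduction}

A binary perceptron asks for a sign vector that satisfies $m=\alpha n$ random linear constraints in $n$ variables. It is one of the simplest models in which solutions appear to exist well beyond the density at which they can be found.

\subsection{Existence versus algorithms}

The satisfiability threshold $\alpha_c$ of the SBP is known \cite{APZ,PX,ALS}. For margin $\kappa=1$ it is about $1.8159$. Much less is known about the polynomial time threshold $\alpha_a$.

In \cite{S26}, Stojnic proposed to read $\alpha_a$ off the same functional that gives $\alpha_c$, the random dual of \emph{fully lifted random duality theory} (fl-RDT). This functional is of Parisi type and has a parameter sequence $\cc$, which is decreasing in its physical regime. Without that restriction he found new stationary points on lifting levels $r=3,\dots,7$, with capacity estimates
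\begin{equation}\label{eq:table}
1.6576,\quad 1.6218,\quad 1.6093,\quad 1.6041,\quad 1.6021 .
\end{equation}
Conjecture 1 of \cite{S26} says that there is a nonincreasing sequence of such estimates, that each bounds $\alpha_a$ from above, and that the limit is $\alpha_a$. Conjecture 2 makes an analogous prediction for ground state energies. The asymmetric binary perceptron (ABP) is studied in the same way in \cite{S25}.

The usual interpolation bounds need an ordered $\cc$. First moment counts of trees of solutions need integer ratios $c_{k+1}/c_k$. Neither argument applies to the points behind \eqref{eq:table}. It was also not known that stationary points with better and better values exist as $r$ grows.

\subsection{Prior work and the place of our results}

Algorithms and overlap gap barriers for the SBP appear in \cite{BS,GKPX}, and local entropy predictions in \cite{Bald,BEKZ}. Numerical agreement between \eqref{eq:table} and ultrametric overlap gap bounds is reported in \cite{S26b}.

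For mixed $p$-spin glasses, a Parisi functional over nonmonotone order parameters is known to describe message passing \cite{AMS} and Lipschitz algorithms \cite{HS}. For spherical perceptrons, Montanari and Zhou \cite{MZ} obtained such a formula for a two-stage message passing algorithm, with equality under an attainment hypothesis. These are extremal problems over a single order parameter. In a binary perceptron, one sequence $\cc$ drives two Parisi equations. Their overlaps $\p$ and $\q$ are coupled, and the signs of the coupling depend on the ordering of $\cc$.

Huang, Sellke, and Sun \cite{HSS} characterized the power of Lipschitz algorithms for perceptrons by a stochastic control problem. This is the object that we match with fl-RDT. For the zero margin ABP, Zhang and Sun \cite{ZS} gave another variational description of the threshold, computed it to be $0.7624\ldots$, and reached it with exact solutions. Their upper bound tests the constraints against a martingale, and they use convexity to confine slack to an initial time interval. Both ideas have counterparts below.

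\subsubsection{Our contributions}

Theorem \ref{thm:main} proves Conjecture 1 of \cite{S26}, and the arbitrary ordering formula of Conjecture 2 for binary perceptrons with interval constraints, with ``polynomial time'' replaced by ``Lipschitz''. The precise meaning of a stationary value is given in Section \ref{sec:rdt}. We assume nothing about uniqueness of stationary points or about the support of the order parameter.

The proof has three parts.
\textbf{\emph{(i)}} The equations in $\p$ turn any stationary point into a dual certificate for the control problem (Section \ref{sec:weak}).
\textbf{\emph{(ii)}} A fixed point argument produces a nearly optimal certificate together with a control that nearly meets it (Section \ref{sec:cert}).
\textbf{\emph{(iii)}} A saddle point argument converts that certificate into stationary points of a \emph{finite} level (Section \ref{sec:saddle}). It does not need to know the ordering of $\cc$ in advance.

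Section \ref{sec:impl} treats the reduced equations behind \eqref{eq:table} and exact solvability.

\section{Binary perceptrons -- formulations and thresholds}

\subsection{Feasibility and residual energy}

Let $G\in\R^{m\times n}$ have independent standard normal entries, with $m/n\to\alpha\in(0,\infty)$. Fix a nonempty closed interval $I\ne\R$ and put $d(x)=\operatorname{dist}(x,I)$. The perceptron asks for $x\in\{\pm n^{-1/2}\}^n$ with all entries of $Gx$ in $I$. The \emph{residual energy} of $x$ is $\|d(Gx)\|_2/\sqrt n$, where $d$ acts entrywise. The SBP has $I=[-\kappa,\kappa]$, the ABP has $I=[\kappa,\infty)$, and the negative Hopfield model has $I=\{0\}$.

\subsection{The Lipschitz threshold}

We recall the control problem of \cite[Definitions 1.3 and 1.4]{HSS}. Let $B$ and $W$ be independent Brownian motions. The filtration of each is enlarged at time $0$ by its own independent uniform variable. A \emph{cube control} is a progressive process $w$ in the filtration of $W$ with
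\[
\E w_t^2=1,\qquad \int_0^1w_t\,dW_t\in\{\pm1\}\ \text{ a.s.}
\]
A \emph{control at density $\alpha$} consists of a cube control, a nondecreasing absolutely continuous $\pi:[0,1]\to[0,1]$ with $\pi(1)=1$, and progressive processes $b$ and $\sigma\ge0$ in the filtration of $B$. With $\theta(t)=t\pi(t)$, they must satisfy
\begin{equation}\label{eq:budget}
\alpha\,\E\Big[b_t^2+\frac{\theta'(t)}{\pi(t)}(\sigma_t-1)^2\Big]\le(\E w_t)^2 .
\end{equation}
Null sets of times do not matter, since we can put $w=\sigma=1$ and $b=0$ on them. The endpoint of the control is
\[
X_1=\int_0^1\sqrt{\pi'}\,b_t\,dt+\int_0^1\sqrt{\theta'}\,\sigma_t\,dB_t .
\]
Define
\begin{equation}\label{eq:xiL}
\xi_L(\alpha)=\inf_{\text{controls}}\sqrt{\alpha\,\E\,d(X_1)^2},\qquad
\alpha_L=\sup\{\alpha:\xi_L(\alpha)=0\},
\end{equation}
with $\sup\emptyset=0$. The set of controls shrinks as $\alpha$ grows, so $\xi_L=0$ below $\alpha_L$ and $\xi_L>0$ above it.

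The algorithmic meaning of \eqref{eq:xiL} comes from \cite[Theorem 1.5, formalized as Theorem 1.13]{HSS}. Consider algorithms whose output $x$ lies near the cube and depends on $G$ and auxiliary Gaussians with a dimension-free Lipschitz constant. The laws that they can approximate by the empirical law of $Gx$ are exactly those in the $2$-Wasserstein closure of the laws of $X_1$. These laws are attained by incremental message passing with a bounded number of iterations. For laws of $|X_1|$ it suffices to take $\pi\equiv1$ and $b\equiv0$ \cite[Theorem 1.2]{HSS}.

Thus $\xi_L$ is the least residual energy that Lipschitz algorithms reach, and $\alpha_L$ is their threshold. The proof of Theorem \ref{thm:main} uses only the definition \eqref{eq:xiL}.

\section{Parametric RDT and the main theorem}\label{sec:rdt}

\subsection{The random dual}

A \emph{level $r$ point} consists of $\gamma>0$ and
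\[
1=p_1\ge\dots\ge p_r\ge p_{r+1}=0,\qquad 1=q_1\ge\dots\ge q_r\ge q_{r+1}=0,\qquad c_2,\dots,c_r\ge0,\quad c_{r+1}=0 .
\]
\emph{No order is imposed on $\cc$.} Let $z$ be standard normal and put $T_{c,\ell}f(x)=c^{-1}\log\E e^{cf(x+\sqrt\ell z)}$, read as $\E f(x+\sqrt\ell z)$ when $c=0$. Set
\[
\varphi(f;\p,\cc)=T_{c_{r+1},\,p_r-p_{r+1}}\cdots T_{c_2,\,p_1-p_2}f(0),\qquad
\Sigma=\sum_{k=2}^{r+1}(p_{k-1}q_{k-1}-p_kq_k)c_k .
\]
The random dual $\bar\psi_{rd}$ of \cite{S26,S25}, with $\gamma=\gamma_{sq}$, is
\begin{equation}\label{eq:psi}
\psi(\p,\q,\cc,\gamma)=\tfrac12\Sigma-\varphi(|\cdot|;\q,\cc)+\gamma-\alpha\,\varphi\Big(-\frac{d^2}{4\gamma};\p,\cc\Big).
\end{equation}
Derivatives are taken in $\gamma$ and in $p_k,q_k,c_k$ for $2\le k\le r$. They extend continuously to the boundary of the parameter set, by \eqref{eq:grad} below.

The solutions in \cite{S26} are limits in which entries of $\cc$ tend to infinity, so our definition has to allow this. A number is a \emph{level $r$ stationary value} if it is the limit of $\psi$ along a sequence of level $r$ points with
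\begin{equation}\label{eq:stat}
\partial_\p\psi=\partial_\q\psi=\partial_\gamma\psi=0\quad\text{exactly},\qquad
\max_k\,(1+c_k)\,|\partial_{c_k}\psi|\to0 .
\end{equation}
Constant sequences give ordinary stationary points. Stationarity in $\cc$ is observed in \cite{S26} to be of maximization type. Accordingly we put
\[
\psi_r(\alpha)=\sup\{\text{level $r$ stationary values}\},\qquad
\alpha^{(r)}=\inf\{\alpha:\psi_r(\alpha)>0\}.
\]

\begin{theorem}\label{thm:main}
Let $I\neq\R$ be a nonempty closed interval and let $\alpha>0$.
\begin{enumerate}
\item[(i)] Every point, on any level, with $\partial_\p\psi=\partial_\gamma\psi=0$ satisfies $\psi\le\xi_L(\alpha)$.
\item[(ii)] There is $C_0=C_0(\alpha,I)$ such that, for all $r\ge2$,
\[
\xi_L(\alpha)-C_0r^{-1/6}\le\max\{\psi_r(\alpha),0\}\le\xi_L(\alpha).
\]
\item[(iii)] The sequence $\alpha^{(r)}$ is nonincreasing, $\alpha^{(r)}\ge\alpha_L$, and $\lim_{r\to\infty}\alpha^{(r)}=\alpha_L$.
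\end{enumerate}
\end{theorem}

Part (iii) follows from part (ii). Indeed, a level $r$ point becomes a level $r+1$ point when we repeat $(p_r,q_r)$ and give the new empty block the value $c=0$. So $\psi_r$ is nondecreasing in $r$. By (ii), $\psi_r(\alpha)\le0$ for $\alpha<\alpha_L$, while $\psi_r(\alpha)>0$ for $\alpha>\alpha_L$ and large $r$.

\subsection{RDT preliminaries}

For bounded measurable $\mu,\nu:[0,1]\to[0,\infty)$ write $\chi(t)=\int_t^1\mu$ and $\bar\nu(v)=\int_v^1\nu$. Consider
\begin{align*}
\Phi_v+\tfrac12(\Phi_{xx}+\nu\Phi_x^2)&=0,& \Phi(1,x)&=|x|,& \cB(\nu)&=\Phi(0,0),\\
V_t+\tfrac12(V_{xx}-\mu V_x^2)&=0,& V(1,x)&=d(x)^2/(4\gamma),& \cR(\mu,\gamma)&=V(0,0).
\end{align*}
Starting from $H_0=Z_0=0$, define
\begin{align*}
dH_v&=\nu Y_v\,dv+dW_v,& Y_v&=\Phi_x(v,H_v),& D_v&=\Phi_{xx}(v,H_v),& \tau(v)&=\E Y_v^2,\\
dZ_t&=-\mu N_t\,dt+dB_t,& N_t&=V_x(t,Z_t),& C_t&=V_{xx}(t,Z_t),& u(t)&=\alpha\E N_t^2 .
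\end{align*}
The next lemma collects routine facts about these equations; compare \cite{AC,JT,AMS,MZ}.

\begin{lemma}\label{lem:pde}
\begin{enumerate}
\item[(a)] We have $Y_0=0$, $dY=D\,dW$, $D\ge0$, and $Y_1=\operatorname{sign}H_1\in\{\pm1\}$. The function $\tau$ is a homeomorphism of $[0,1]$, and $\tau'=\E D^2$ is positive and continuous on $[0,1)$. It is convex on every interval where $\nu=0$. For some $\Delta\ge0$,
\begin{equation}\label{eq:Ising}
\E D_v=\Delta+\int_v^1\nu\,d\tau,\qquad \cB(\nu)=\int_0^1\E D_v\,dv+\frac12\int_0^1\nu\tau .
\end{equation}
\item[(b)] We have $dN=C\,dB$ and $0\le C_t\le1/(2\gamma+\chi(t))$. The function $u$ is nondecreasing and convex, $u'=\alpha\E C^2$ is continuous on $[0,1)$, and $u(1)>0$. Also $N_1=(Z_1-\Pi Z_1)/(2\gamma)$, where $\Pi$ is the projection onto $I$.
\item[(c)] The numbers $\cB,\cR$ and the functions $\tau,u\in C[0,1]$ are continuous in $\gamma$ and under weak convergence of uniformly bounded $\mu,\nu$. The first variations are
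\[
\delta\cB=\tfrac12\textstyle\int\tau\,\delta\nu,\qquad \alpha\,\delta\cR=-\tfrac12\int u\,\delta\mu-u(1)\,\delta\gamma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For step coefficients, $\Phi$ and $-V$ are compositions of the operators $T_{c,\ell}$, by the Cole--Hopf transform. These operators preserve evenness, the $1$-Lipschitz property, convexity (H\"older), and concavity (Pr\'ekopa). If $0\le f''\le A$, the Cram\'er--Rao inequality for the tilted Gaussian law gives $(-T_{c,\ell}(-f))''\le(A^{-1}+c\ell)^{-1}$. Hence $0\le V_{xx}\le1/(2\gamma+\chi)$. Also $0\le V(t,x)\le\E V(1,x+B_{1-t})$, so $V_x$ has at most linear growth.

The differentiated equations therefore have the bounded drift $\nu\Phi_x$ and the Lipschitz drift $-\mu V_x$. Interior parabolic gradient estimates bound each $x$-derivative of order at least two on $[0,1-\epsilon]\times\R$, in terms of $\epsilon$, $\gamma$, and the suprema of the coefficients. The Arzel\`a--Ascoli theorem then gives solutions with the same bounds for measurable coefficients.

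The difference of two solutions solves a linear equation. For example,
\[
\tilde\Phi(0,0)-\Phi(0,0)=\tfrac12\E\int_0^1(\tilde\nu-\nu)\,\Phi_x(v,\bar H_v)^2\,dv,
\]
where $\bar H$ has drift $\tilde\nu(\Phi_x+\tilde\Phi_x)/2$. The same formula holds from any starting point. For $V$ it has the opposite sign and an additional terminal term. This gives uniqueness. By compactness, solutions and their $x$-derivatives then converge locally uniformly before time $1$ when the coefficients converge weakly. Gr\"onwall's inequality gives convergence of $H$ and $Z$. Hence $\tau$ and $u$ converge pointwise, and uniformly since they are monotone with continuous limits. The difference formulas now give the first variations.

It\^o's formula gives $dY=D\,dW$, $dN=C\,dB$, and
\[
dD=-\nu D^2\,dv+\Phi_{xxx}\,dW,\qquad dC=\mu C^2\,dt+V_{xxx}\,dB .
\]
So $C$ is a nonnegative submartingale, and $D$ is a martingale where $\nu=0$. This gives both convexity statements and the formula for $\E D_v$. By Girsanov's theorem, $H_v$ and $Z_t$ have positive densities at positive times. Hence $Y_1=\pm1$ and $u(1)>0$. As $\Phi_x(v,\cdot)$ is not constant, $\E D_v>0$ for $0<v<1$, and then also for $v=0$. Finally, $\cB=\E|H_1|-\frac12\int\nu\tau$ and $\E|H_1|=\E Y_1H_1=\int\E D+\int\nu\tau$.
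\end{proof}

A level $r$ point determines the step functions $\mu=c_k$ on $[p_k,p_{k-1})$ and $\nu=c_k$ on $[q_k,q_{k-1})$. Summation by parts gives
\[
\mu=c_2+\sum_{k=2}^r(c_{k+1}-c_k)1_{[0,p_k)},\qquad \Sigma=c_2+\sum_{k=2}^r(c_{k+1}-c_k)p_kq_k,
\]
and the analogous formula for $\nu$. Since $\psi=\frac12\Sigma-\cB(\nu)+\gamma+\alpha\cR(\mu,\gamma)$, Lemma \ref{lem:pde}(c) gives
\begin{equation}\label{eq:grad}
\begin{aligned}
\partial_{p_k}\psi&=\tfrac12(c_{k+1}-c_k)(q_k-u(p_k)),\qquad \partial_\gamma\psi=1-u(1),\\
\partial_{q_k}\psi&=\tfrac12(c_{k+1}-c_k)(p_k-\tau(q_k)),\\
\partial_{c_k}\psi&=\tfrac12\Big(p_{k-1}q_{k-1}-p_kq_k-\int_{q_k}^{q_{k-1}}\tau-\int_{p_k}^{p_{k-1}}u\Big).
\end{aligned}
\end{equation}
If $\tau(q_j)=p_j$ for all $j$, the last expression equals $\frac12\int_{p_k}^{p_{k-1}}(\tau^{-1}-u)$.

Let $f:[0,1]\to[0,1]$ be nondecreasing, with $f(p_k)=q_k$ whenever $c_{k+1}\ne c_k$. For these $k$ we have $\int_0^{p_k}f+\int_0^1(q_k-f)_+=p_kq_k$. Therefore
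\begin{equation}\label{eq:Sigma}
\Sigma=\int_0^1\big[\mu f+\bar\nu(f)\big]\,dt .
\end{equation}

Let $h(y)=\sup_{x\in I}xy$. To a pair $(\mu,\gamma)$ we attach the number $L=\alpha\E[N_1B_1-h(N_1)]$.

\begin{lemma}\label{lem:row}
\begin{enumerate}
\item[(a)] We have $L=2\gamma u(1)+\int\mu u$. For all $(\tilde\mu,\tilde\gamma)$,
\begin{equation}\label{eq:tangent}
\alpha\cR(\tilde\mu,\tilde\gamma)\ge L-\tilde\gamma u(1)-\tfrac12\textstyle\int\tilde\mu u,
\end{equation}
with equality at $(\mu,\gamma)$.
\item[(b)] For each $M$ there are $0<\gamma_-<\gamma_+$ such that, whenever $0\le\mu\le M$, we have $u(1)>1$ at $\gamma=\gamma_-$ and $u(1)<1/2$ at $\gamma=\gamma_+$. The number $\gamma_+$ depends only on $\alpha$ and $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The formula for $L$ follows from $h(N_1)=N_1Z_1-2\gamma N_1^2$ and $B_1=Z_1+\int\mu N$. Drive the processes $\tilde Z,\tilde N$ of $(\tilde\mu,\tilde\gamma)$ by the same $B$. By It\^o's formula,
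\[
\cR(\tilde\mu,\tilde\gamma)=\E\Big[\frac{d(\tilde Z_1)^2}{4\tilde\gamma}+\frac12\int\tilde\mu\tilde N^2\Big].
\]
Now use $d(x)^2/(4\tilde\gamma)\ge yx-h(y)-\tilde\gamma y^2$ with $y=N_1$, the martingale property of $N$, and $\frac12\tilde N^2-N\tilde N\ge-\frac12N^2$. Both inequalities are equalities at $(\mu,\gamma)$.

(b) We have $\gamma u(1)\le\alpha\cR\le\alpha\E d(z)^2/(4\gamma)$, which gives $\gamma_+$. Suppose that $u(1)\le1$ along a sequence with $\gamma\to0$ and $0\le\mu\le M$. Then $\E d(Z_1)^2=4\gamma^2\E N_1^2\to0$. The relative entropy of the law of $Z_1$ with respect to $N(0,1)$ is at most $M^2/(2\alpha)$. So $\mathbb P(0<d(Z_1)\le\epsilon)\to0$ uniformly as $\epsilon\to0$, and hence $\mathbb P(Z_1\notin I)\to0$. The variable $N_1$ is bounded in $L^2$ and vanishes when $Z_1\in I$. Thus $\E|Z_1-B_1|\le M\E|N_1|\to0$. This forces $\E d(B_1)=0$, which is false.
\end{proof}

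\section{Finite lifting levels -- each one is a barrier}\label{sec:weak}

The next lemma is the verification inequality of \cite{AC,AMS}, after a change of clock.

\begin{lemma}\label{lem:cube}
Let $w$ be a cube control and $\nu\ge0$ a step function. Let $f:[0,1]\to[0,1]$ be nondecreasing and absolutely continuous, with $f(1)=1$. Then
\[
\int_0^1\sqrt{f'}\,|\E w_t|\,dt\le\cB(\nu)-\frac12\int_0^1\bar\nu(f)\,dt .
\]
\end{lemma}

\begin{proof}
After multiplying $w_t$ and $dW_t$ by the same deterministic sign, we may assume $\E w_t\ge0$. Let $\tilde Y_t=\int_0^tw\,dW$, so that $\E\tilde Y_t^2=t$. With an independent standard normal $z$, put
\[
\tilde H_0=\sqrt{f(0)}\,z,\qquad d\tilde H=\nu(f)f'\,\tilde Y\,dt+\sqrt{f'}\,dW .
\]
Since $\nu\ge0$, we have $\E\Phi(f(0),\tilde H_0)\le\cB(\nu)$. The drift of $\Phi(f(t),\tilde H_t)$ is
\[
\nu(f)f'\,(\Phi_x\tilde Y-\tfrac12\Phi_x^2)\le\tfrac12\nu(f)f'\,\tilde Y^2 .
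\]
Since $\int t\,\nu(f)f'\,dt=\int\bar\nu(f)\,dt$, we get
\[
\cB(\nu)+\tfrac12\textstyle\int\bar\nu(f)\ge\E|\tilde H_1|\ge\E\tilde Y_1\tilde H_1=\int\bar\nu(f)+\int\sqrt{f'}\,\E w .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:weak}
Consider a point with $\partial_\p\psi=\partial_\gamma\psi=0$ at density $\alpha$, and put $P=\cB(\nu)-\frac12\int\bar\nu(u)$. Then $\psi=L-P$. Moreover, every control at any density $\tilde\alpha$ satisfies
\[
\sqrt{\alpha\E d(X_1)^2}\ge L-\sqrt{\alpha/\tilde\alpha}\;P .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:grad}, $u(1)=1$ and \eqref{eq:Sigma} holds with $f=u$. Equality in \eqref{eq:tangent} then gives $\psi=L-P$.

Given a control, let $\tilde B$ be the Brownian motion with $\tilde B_{\theta(t)}=\int_0^t\sqrt{\theta'}\,dB$. Drive $Z$ by $\tilde B$. Then $N_{\theta(t)}$ is a martingale in the filtration of $B$, with differential $\sqrt{\theta'}\,C_\theta\,dB$. Therefore
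\[
\E N_1(X_1-\tilde B_1)=\int_0^1\E\big[\sqrt{\pi'}\,b\,N_\theta+\theta'(\sigma-1)C_\theta\big]\,dt .
\]
Put $f=\pi\cdot u(\theta)$. Then $f\le u$, $f(1)=1$, and
\[
f'=\alpha\E\big[\pi'N_\theta^2+\pi\theta'C_\theta^2\big].
\]
Apply Cauchy--Schwarz, \eqref{eq:budget}, and Lemma \ref{lem:cube}. As $\bar\nu$ is nonincreasing,
\[
\alpha\,\big|\E N_1(X_1-\tilde B_1)\big|\le\sqrt{\alpha/\tilde\alpha}\int_0^1\sqrt{f'}\,|\E w|\,dt\le\sqrt{\alpha/\tilde\alpha}\;P .
\]
Finally, $|y|\,d(x)\ge yx-h(y)$ and $\alpha\E N_1^2=1$. Hence
\[
\sqrt{\alpha\E d(X_1)^2}\ge\alpha\E[N_1X_1-h(N_1)]=L+\alpha\E N_1(X_1-\tilde B_1).\qedhere
\]
\end{proof}

Taking $\tilde\alpha=\alpha$ proves part (i) of Theorem \ref{thm:main} and the upper bound in part (ii).

\section{The limit $r\to\infty$ -- the barriers are tight}

We first free the two order parameters from each other. For a nondecreasing $\rho:[0,1]\to[0,1]$, put $R(t)=|\{v:\rho(v)<t\}|$ and
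\begin{align}
\cF(\mu,\gamma,\nu,\rho)&=\gamma+\alpha\cR(\mu,\gamma)-\cB(\nu)+\frac12\int_0^1\big[\chi(\rho(v))+\nu(v)\rho(v)\big]\,dv\label{eq:F1}\\
&=\gamma+\alpha\cR(\mu,\gamma)-\cB(\nu)+\frac12\int_0^1\big[\mu(t)R(t)+\bar\nu(R(t))\big]\,dt .\label{eq:F2}
\end{align}
The two forms agree by Fubini's theorem. By \eqref{eq:Sigma}, $\cF=\psi$ when $\mu,\nu$ come from a level $r$ point with $q_k=R(p_k)$ for $2\le k\le r$.

\subsection{A nearly optimal certificate}\label{sec:cert}

\begin{proposition}\label{prop:cert}
Let $0<\epsilon\le1/2$ and $M=\epsilon^{-5}$. There are a measurable $\nu_*:[0,1]\to[0,M]$, a nondecreasing $\rho_*$, and a number $\omega$ such that
\[
\cF(\tilde\mu,\tilde\gamma,\nu_*,\rho_*)\ge\omega\quad\text{for all bounded }\tilde\mu\ge0\text{ and }\tilde\gamma>0,
\qquad\max\{\omega,0\}\ge\xi_L-C_1\epsilon .
\]
Here $C_1$ depends only on $\alpha$ and $I$.
\end{proposition}

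\begin{proof}
\emph{Step 1: a fixed point.} Let $\delta=\epsilon^2$. The set of pairs $(\mu,\gamma)$ with $0\le\mu\le M$ and $\gamma\in[\gamma_-,\gamma_+]$ is convex and weakly compact in $L^2\times\R$. For such a pair define
\[
\hat u(t)=(1-\delta)\frac{u(t)}{u(1)}+\delta t,\qquad
\nu=\begin{cases}0&\text{on }[0,\hat u(0)),\\ \mu\circ\hat u^{-1}&\text{on }[\hat u(0),1],\end{cases}\qquad
e(t)=\tau(\hat u(t))-t,
\]
where $\tau$ belongs to this $\nu$.

The map $(\mu,\gamma)\mapsto e\in C[0,1]$ is continuous. Indeed, along a convergent sequence the convex, uniformly Lipschitz functions $\hat u$ converge uniformly, so their derivatives converge in $L^1$. Thus $\int\nu f=\int\mu f(\hat u)\hat u'$ converges for every continuous $f$, and Lemma \ref{lem:pde}(c) applies.

Ky Fan's inequality \cite{Fan} says that if $k(x,y)$, on a compact convex set, is continuous in $x$, affine in $y$, and zero on the diagonal, then some $x$ has $k(x,y)\ge0$ for all $y$. It gives a pair $(\mu,\gamma)$ with
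\[
\int e\,(\tilde\mu-\mu)+(1-\delta-u(1))(\tilde\gamma-\gamma)\ge0\quad\text{for all }(\tilde\mu,\tilde\gamma)\text{ in the set}.
\]
Lemma \ref{lem:row}(b) excludes $\gamma=\gamma_\pm$. So $u(1)=1-\delta$ and $\hat u=u+\delta t$. Also
\[
\mu=0\ \text{ a.e. on }\{e>0\},\qquad \mu=M\ \text{ a.e. on }\cE:=\{e<0\}.
\]

\emph{Step 2: its shape.} We have $e(0)\ge0$ and $e(1)=0$. On a component of $\{e>0\}$, the function $e$ is convex by Lemma \ref{lem:pde}. It therefore cannot vanish at both ends. So $\{e>0\}=[0,t_0)$ for some $t_0$, and $e'\le0$ there. Moreover, $t_0=0$ exactly when $u(0)=0$.

Let $g=\tau^{-1}$. Then $g<\hat u$ on $[0,t_0)$, $g>\hat u$ on $\cE$, and $g=\hat u$ elsewhere. The functions $g$ and $\hat u$ map each component of $\cE$ onto the same interval, and $\nu=0$ on $[0,\hat u(t_0))$. Hence $\nu\circ g=\mu$ almost everywhere, and \eqref{eq:Ising} gives $\E D_{g(t)}=\Delta+\chi(t)$.

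Run the Brownian motion that drives $H$ on the clock $g$. Then $w_t=\sqrt{g'}\,D_{g(t)}$ is a cube control, and
\begin{equation}\label{eq:a}
\E w_t=\sqrt{g'(t)}\,(\Delta+\chi(t))\le1 .
\end{equation}
Wherever $\mu>0$ we have $\delta t\le\hat u\le g$. Integrating by parts twice,
\[
\delta\int\chi^2=\int2\mu\chi\,\delta t\le\int2\mu\chi g=\int\chi^2g'\le1 .
\]
Consequently
\begin{equation}\label{eq:small}
\tfrac12M\delta|\cE|^2\le\delta\int\mu t=\delta\int\chi\le\epsilon,\qquad\text{so}\qquad\sqrt{|\cE|}\le2\epsilon .
\end{equation}

\emph{Step 3: a control.} Put $\pi=1$ on $[t_0,1]$. For $t<t_0$, let $\pi(t)\in[0,1]$ be the unique solution of $\pi\,\hat u(t\pi)=g(t)$. This function is continuous on $[0,1]$ and $C^1$ on $[0,t_0)$. There $\pi'$ has the sign of $g'(t)-\pi^2\hat u'(t\pi)$. Since $\tau$ is convex on $[0,\hat u(t_0)]$ and $e'\le0$,
\[
g'(t)=\frac1{\tau'(g(t))}\ge\frac1{\tau'(\hat u(t))}\ge\hat u'(t)\ge\pi^2\hat u'(t\pi).
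\]
So $\pi$ is nondecreasing and absolutely continuous. We have $\pi\,\hat u(\theta)=g$ off $\cE$. Also $\pi(0)N_0=0$, because $\pi(0)=0$ when $u(0)>0$.

Drive $Z$ by $\tilde B$ as in Proposition \ref{prop:weak}. Let $\Delta_0=\min\{\Delta,2\gamma\}$ and $a=\Delta_0+\chi$. Define
\[
b_t=-a\sqrt{\pi'}\,N_\theta,\quad\sigma_t=1-a\pi C_\theta\quad(t\notin\cE),\qquad b_t=0,\quad\sigma_t=1\quad(t\in\cE).
\]
This adapts the passage from drift to volatility used for spherical perceptrons in \cite{AS,MZ}. Lemma \ref{lem:pde}(b) gives $0\le aC_\theta\le1$, so $\sigma\ge0$. For almost every $t\notin\cE$, the left side of \eqref{eq:budget} equals
\[
a^2\,(\pi\,u(\theta))'\le a^2\,(\pi\,\hat u(\theta))'=a^2g'\le(\E w_t)^2 .
\]
On $\cE$ it is zero. So we have a control at density $\alpha$.

Recall that $a'=-\mu$ and that $\mu=0$ wherever $\pi<1$. Integration by parts gives
\[
X_1=\tilde B_1-\int_0^1a\,d(\pi N_\theta)+\int_\cE aC\,dB=Z_1-\Delta_0N_1+\int_\cE aC\,dB .
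\]
We have $d(Z_1-\Delta_0N_1)=(2\gamma-\Delta_0)|N_1|$, and the last integral has $L^2$ norm at most $\sqrt{|\cE|}$. Thus
\begin{equation}\label{eq:xiup}
\xi_L\le(2\gamma-\Delta)_++2\sqrt\alpha\,\epsilon .
\end{equation}

\emph{Step 4: the certificate.} Take $\nu_*=\nu$. Take $\rho_*=\hat u^{-1}$, extended by $0$ on $[0,\hat u(0)]$, so that $R=\hat u$ on $(0,1]$. Since $\hat u\ge u$ and $u(1)\le1$, formulas \eqref{eq:tangent} and \eqref{eq:F2} give
\[
\cF(\tilde\mu,\tilde\gamma,\nu_*,\rho_*)\ge\omega:=L-\cB(\nu)+\tfrac12\textstyle\int\bar\nu(\hat u).
\]
By Step 2, $\bar\nu(g)\le\bar\nu(\hat u)$ everywhere. Hence $\int\nu\tau=\int\bar\nu(g)\le\int\bar\nu(\hat u)$. By \eqref{eq:Ising},
\[
\cB(\nu)-\tfrac12\textstyle\int\bar\nu(\hat u)\le\int\E D_v\,dv=\int(\Delta+\chi)g'=\Delta+\int\mu g .
\]
Together with Lemma \ref{lem:row}(a), this gives
\[
\omega\ge2\gamma(1-\delta)-\Delta-\delta\int\mu t-\int_\cE M(g-\hat u).
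\]
On a component $(t_1,t_2)$ of $\cE$ we have $g(t_1)=\hat u(t_1)$. So, by \eqref{eq:a},
\[
\int_{t_1}^{t_2}M(g-\hat u)\le\int_{t_1}^{t_2}M(t_2-t)g'\le\int_{t_1}^{t_2}\chi g'\le\int_{t_1}^{t_2}\sqrt{g'} .
\]
The sum over all components is at most $\sqrt{|\cE|}$, by Cauchy--Schwarz. Now \eqref{eq:small} gives $\omega\ge2\gamma-\Delta-2\gamma_+\epsilon^2-3\epsilon$. Comparison with \eqref{eq:xiup} finishes the proof.
\end{proof}

\subsection{From the certificate to the $r$-th level of lifting}\label{sec:saddle}

Discretizing the certificate would not by itself solve the stationarity equations. We use the following form of the saddle point theorem, which needs no convexity or concavity of the function.

\begin{lemma}\label{lem:saddle}
Let $\cX,\cY$ be compact convex sets with nonempty interior in Euclidean spaces, and let $F$ be $C^1$ on $\cX\times\cY$. Suppose that a continuous $\phi:\cY\to\cX$ satisfies $F(\phi(y),y)\ge\omega$ for all $y$. Then there is $(x,y)$ with $F(x,y)\ge\omega$ and
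\[
\langle\nabla_xF(x,y),\tilde x-x\rangle\le0,\qquad\langle\nabla_yF(x,y),\tilde y-y\rangle\ge0\qquad\text{for all }\tilde x\in\cX,\ \tilde y\in\cY .
\]
\end{lemma}

\begin{proof}
Translate so that both sets contain $0$, and extend $F$ to a compactly supported $C^1$ function. Put
\[
f_j(x,y)=-F(x,y)+j\operatorname{dist}(x,\cX)^2-j\operatorname{dist}(y,\cY)^2 .
\]
Let $\mathsf B$ be a closed ball centered at $0$ with $\cY$ in its interior. The gradient of $f_j$ diverges at infinity, so the Palais--Smale condition holds. For large $j$ we have $\max_{\partial\mathsf B}f_j(0,\cdot)<\inf_xf_j(x,0)$. Under these hypotheses, Rabinowitz's saddle point theorem \cite{Rab} says that
\[
\inf_\Gamma\max_{y\in\mathsf B}f_j(\Gamma(y))
\]
is a critical value of $f_j$. The infimum is over continuous maps $\Gamma$ on $\mathsf B$ with $\Gamma(y)=(0,y)$ on $\partial\mathsf B$.

Take $\Gamma(y)=(\zeta(y)\phi(\Pi_\cY y),y)$, where $\Pi_\cY$ is the projection and $\zeta:\mathsf B\to[0,1]$ is continuous, $1$ on $\cY$, and $0$ on $\partial\mathsf B$. Its first component lies in $\cX$. By uniform continuity, the critical value is at most $-\omega+o(1)$ as $j\to\infty$. At a corresponding critical point,
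\[
\nabla_xF=2j(x-\Pi_\cX x),\qquad\nabla_yF=-2j(y-\Pi_\cY y).
\]
So both distances and both penalties are $O(1/j)$. Any limit of these points has the stated properties.
\end{proof}

\begin{proposition}\label{prop:level}
Let $M$ and $\omega$ be as in Proposition \ref{prop:cert}. For $r\ge2$ and $K=r-1$, there is a level $r$ stationary value that is at least $\omega_1:=\omega-3M/(2K)$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. Choose $M'>M$ with
\begin{equation}\label{eq:cap}
\eta\log(1+M')>\xi_L-\omega_1+\eta K\log(1+M).
\end{equation}

\emph{Step 1: a finite dimensional game.} Divide the $v$-interval $[0,1]$ into $J$ equal cells. A point of $\cX$ consists of ordered knots $p_2,\dots,p_r\in[0,1]$, heights $c_2,\dots,c_r\in[1/J,M']$, and a function $\nu$ that is constant on cells with values in $[0,M'+1]$. The knots and heights define $\mu$, with the outer height temporarily set to $c_{r+1}=1/J$. Note that $\nu$ is a free variable here.

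A point of $\cY$ consists of a nondecreasing $\rho$, constant on cells with values in $[0,1]$, and a number $\gamma\in[\gamma_-,\gamma_+]$. We take $\gamma_\pm$ from Lemma \ref{lem:row}(b) for the bound $M'$.

The formula $\chi(t)=c_2(1-t)+\sum_{k=2}^r(c_{k+1}-c_k)(p_k-t)_+$ defines $\chi$ on all of $\R$. Let $\chi_J$ be its convolution with a smooth probability density supported in $[-1/J,1/J]$. Then $|\chi_J-\chi|\le M'/J$, and $\mu_J:=-\chi_J'$ takes values in $[1/J,M']$. Let $F$ be the expression \eqref{eq:F1} with $\chi_J$ in place of $\chi$, minus $\eta\sum_{k=2}^r\log(1+c_k)$. By Lemma \ref{lem:pde}(c), $F$ is $C^1$.

\emph{Step 2: a continuous response.} Given $(\rho,\gamma)$, let $f=R-R_*$, where $R$ and $R_*$ belong to $\rho$ and $\rho_*$. Then $|f|\le1$, and $f$ has total variation at most $2$. Choose $p_k=(r-k)/K$. Let $f_k$ be the average of $f$ over $[p_k,p_{k-1})$, which is a continuous function of $\rho$. Choose
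\[
c_k=\max\big\{1/J,\ M\min\{1,Kf_k\}\big\},
\]
and let $\nu$ be the cellwise average of $\nu_*$. This defines a continuous map $\phi:\cY\to\cX$.

We have $c_kf_k\ge M(f_k)_+-M/K-1/J$ and $\int f_+\le K^{-1}\sum_k(f_k)_++2/K$. Since $0\le\nu_*\le M$, formula \eqref{eq:F2} gives
\[
\cF(\mu,\gamma,\nu_*,\rho)-\cF(\mu,\gamma,\nu_*,\rho_*)\ge\frac12\int(\mu f-Mf_+)\ge-\frac{3M}{2K}-\frac1{2J}.
\]
Also $\nu\to\nu_*$ in $L^1$ as $J\to\infty$. So Proposition \ref{prop:cert} gives, uniformly in $y$,
\begin{equation}\label{eq:value}
F(\phi(y),y)\ge\omega_1-\eta K\log(1+M)-o_J(1).
\end{equation}
Let $(x,y)$ be the point supplied by Lemma \ref{lem:saddle}. Its value satisfies the same bound.

\emph{Step 3: the two order parameters coincide.} Since $\partial_\gamma F=1-u(1)$, Lemma \ref{lem:row}(b) forces $u(1)=1$. Let $\bar\tau$ be the cellwise average of $\tau$. In $L^2[0,1]$,
\[
\nabla_\nu F=\tfrac12(\rho-\bar\tau),\qquad\nabla_\rho F=\tfrac12(\nu-\mu_J(\rho)).
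\]
The first order condition in $\nu$ gives $\nu=M'+1$ where $\rho>\bar\tau$, and $\nu=0$ where $\rho<\bar\tau$. Hence $(\nu-\mu_J(\rho))(\bar\tau-\rho)<0$ on every cell where $\rho\ne\bar\tau$. But $\bar\tau$ is an admissible choice of $\rho$, so the integral of this product is nonnegative. Therefore $\rho=\bar\tau$.

The values of $\bar\tau$ are strictly increasing and lie in $(0,1)$. So $\rho$ is an interior point of its constraint set, and $\nu=\mu_J(\rho)$.

\emph{Step 4: the limit $J\to\infty$.} Along a subsequence, $\p$, $\cc$, and $\gamma$ converge, and $\nu$ converges weakly. In the limit $c_{r+1}=0$. By Lemma \ref{lem:pde}(c), $\rho$ converges uniformly to the limiting $\tau$, which is strictly increasing. Hence $\nu=\mu\circ\tau$ almost everywhere in the limit.

Put $g=\tau^{-1}$ and $q_k=g(p_k)$. Then $\mu$ and $\nu$ are the step functions of the level $r$ point $(\p,\q,\cc,\gamma)$. By \eqref{eq:Sigma} and \eqref{eq:value},
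\begin{equation}\label{eq:value2}
\psi-\eta\sum_{k=2}^r\log(1+c_k)\ge\omega_1-\eta K\log(1+M).
\end{equation}
The derivatives of $F$ in $p_k$ and $c_k$ converge to
\begin{equation}\label{eq:limgrad}
\tfrac12(c_{k+1}-c_k)(g-u)(p_k)\qquad\text{and}\qquad\frac12\int_{p_k}^{p_{k-1}}(g-u)-\frac\eta{1+c_k}.
\end{equation}
These limits satisfy the first order conditions for a maximum over ordered knots and heights in $[0,M']$.

Moving together all knots located at a point $t\in(0,1)$ gives $(\mu(t-)-\mu(t+))(g-u)(t)=0$. If $\mu(0+)>0$, moving the knots located at $0$ to the right gives $\mu(0+)u(0)\le0$, so $u(0)=0=g(0)$. Thus, with the convention $\mu(0-)=0$,
\begin{equation}\label{eq:jumps}
g=u\quad\text{at every jump of $\mu$ in $[0,1)$ and at }t=1 .
\end{equation}

\emph{Step 5: stationarity.} We relabel without changing $\mu$, $\nu$, or $\psi$. If $\mu$ vanishes on a maximal initial interval, move all knots in that interval to its right end. Next, for $k=r,\dots,2$ in turn, give block $k$ the height $c_{k+1}$ if it is empty. Keep $q_k=g(p_k)$. Now $c_{k+1}\ne c_k$ only if $p_k$ is a jump of $\mu$ or $p_k=1$. By \eqref{eq:grad} and \eqref{eq:jumps},
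\[
\partial_\p\psi=\partial_\q\psi=\partial_\gamma\psi=0 .
\]
Part (i) of Theorem \ref{thm:main} now gives $\psi\le\xi_L$. Then \eqref{eq:cap} and \eqref{eq:value2} show that all heights are below $M'$.

It remains to bound $\partial_{c_k}\psi=\frac12\int_{p_k}^{p_{k-1}}(g-u)$ for $2\le k\le r$. It vanishes for an empty block. For a nonempty block with $c_k>0$, it equals $\eta/(1+c_k)$ by \eqref{eq:limgrad}. For a nonempty block with $c_k=0$, it is at most $\eta$. Such a block lies in a maximal interval on which $\mu=0$, and that interval is not the initial one. There $g-u$ is concave by Lemma \ref{lem:pde}, and it vanishes at both ends by \eqref{eq:jumps}. So the derivative is nonnegative.

We have found a level $r$ point that solves the equations in $\p,\q,\gamma$ exactly and satisfies
\[
0\le(1+c_k)\partial_{c_k}\psi\le\eta,\qquad\omega_1-\eta K\log(1+M)\le\psi\le\xi_L .
\]
Let $\eta\to0$ along a sequence on which $\psi$ converges.
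\end{proof}

For $r\ge65$ take $\epsilon=K^{-1/6}$, so that $M/K=\epsilon$. Propositions \ref{prop:cert} and \ref{prop:level} give
\[
\max\{\psi_r,0\}\ge\xi_L-(C_1+3/2)K^{-1/6}.
\]
Smaller $r$ are covered by enlarging the constant, since $\xi_L$ is finite by \eqref{eq:xiup}. This completes the proof of Theorem \ref{thm:main}. \qed

\section{Algorithmic implications}\label{sec:impl}

\subsection{The reduced capacity equations}

The numbers \eqref{eq:table} come from a reduced functional, obtained in \cite{S26} as $c_2\to\infty$. Assume that $I$ has nonempty interior. The parameters are $\p$ with $p_2<1$, numbers $q_2^s\ge\dots\ge q^s_{r+1}=0$, and nonnegative $c_k^s$ with $c_2^s=1$ and $c^s_{r+1}=0$. Let $\varphi_0$ be $\varphi$ with its innermost operator omitted. Then
\begin{multline*}
\psi^s=\tfrac12(1-p_2)q_2^s+\frac12\sum_{k=3}^{r+1}(p_{k-1}q_{k-1}^s-p_kq_k^s)c_k^s-\varphi_0(\log2\cosh;\q^s,\cc^s)\\
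-\alpha\,\varphi_0\big(\log\mathbb P(\,\cdot+\sqrt{1-p_2}\,z\in I);\p,\cc^s\big).
\end{multline*}

\begin{corollary}\label{cor:reduced}
If $\partial_\p\psi^s=0$ and $\psi^s\ge0$ at density $\alpha$, then $\alpha_L\le\alpha$.
\end{corollary}

\begin{proof}
For $\gamma^s>0$, let $u^s$ and $\cR^s$ belong to $(\p,\cc^s,\gamma^s)$, and let $\lambda=u^s(1)^{1/2}$. Put $\cc=\lambda\cc^s$ and $\gamma=\lambda\gamma^s$. This scaling divides $V$ by $\lambda$, so $u=u^s/\lambda^2$ and $u(1)=1$. With $q_k=u(p_k)$, we obtain a point to which Proposition \ref{prop:weak} applies. Since $e^{|x|}\le2\cosh x$,
\[
\lambda\cB(\nu)\le\tfrac12\lambda^2(1-q_2)+\varphi_0(\log2\cosh;\lambda^2\q,\cc^s).
\]
As $\gamma^s\downarrow0$, the function $\lambda V(p_2,x)$ increases to $-\log\mathbb P(x+\sqrt{1-p_2}\,z\in I)$. Its second derivative stays in $[0,1/(1-p_2)]$. By dominated convergence, $\lambda^2q_k=u^s(p_k)$ tends to a finite limit $u^0(p_k)$ for $k\ge2$.

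As in \eqref{eq:grad}, $\partial_{p_k}\psi^s=\frac12(c_{k+1}^s-c_k^s)(q_k^s-u^0(p_k))$. So $u^0(p_k)=q_k^s$ at every index on which $\psi^s$ depends, namely those with $c^s_{k+1}\ne c^s_k$. Substituting in \eqref{eq:psi} and dropping the positive term $\lambda\gamma$ gives $\lambda\psi\ge\psi^s-o(1)\ge-o(1)$.

Suppose that $\xi_L(\tilde\alpha)=0$ for some $\tilde\alpha>\alpha$. Proposition \ref{prop:weak} gives $L\le\sqrt{\alpha/\tilde\alpha}\,(L-\psi)$, and hence $\lambda L\le o(1)$. But $\lambda L\ge\alpha\cR^s$ by Lemma \ref{lem:row}(a), and $\cR^s$ is positive and increases as $\gamma^s\downarrow0$. This is a contradiction.
\end{proof}

So every exact solution of the equations solved numerically in \cite{S26,S25} is an upper bound on $\alpha_L$. We do not certify the digits in \eqref{eq:table}, and we do not claim that those points are the best ones on their levels.

For the zero margin ABP, \cite[Theorem 1; see also Corollary 13]{ZS} places the Lipschitz threshold in $[0.76240,0.76243]$. With that result, Theorem \ref{thm:main} identifies the limit of the ABP sequence $\alpha^{(r)}$. It lies below the range $0.775$--$0.776$ that was extrapolated from the first five levels \cite{S25,S26}.

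\subsection{Exact SBP solutions below the limit}

The conjecture in \cite{S26} concerns exact solutions. To obtain them we adapt the repair step that \cite{ZS} developed for the ABP. A rounding argument for zero temperature thresholds is also announced in \cite{HSS}.

\begin{corollary}\label{cor:exact}
Let $I=[-\kappa,\kappa]$ with $\kappa>0$, and let $\alpha<\lim_r\alpha^{(r)}$. Then a randomized polynomial time algorithm finds an exact SBP solution with probability tending to one. Thus $\lim_r\alpha^{(r)}\le\alpha_a$.
\end{corollary}

\begin{proof}
Put $A=G/\sqrt n$ and work on $\{\pm1\}^n$. By \cite[(3.1) and Lemma 6]{ZS}, the following hold with high probability for some constants $c_0,C_2>0$.
\begin{enumerate}
\item[(a)] Every unit vector $y$ satisfies $\|A^Ty\|_1+\|y\|_1\ge c_0\sqrt n$.
\item[(b)] For fixed $\delta<1/4$, a point $x\in[-1,1]^n$ with $1-\|x\|_2^2/n\le\delta$ can be rounded in polynomial time to a sign vector $\hat x$ with $\|A(\hat x-x)\|_\infty\le C_2\sqrt\delta\log^2(e/\delta)+o(1)$.
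\end{enumerate}
Their Lemma 6 is one-sided and assumes a bound on each row separately. For (b) we apply it to $A$ stacked on $-A$.

We first gain some margin. Choose $\alpha<\tilde\alpha<\alpha_L$, put $\vartheta=1-\sqrt{\alpha/\tilde\alpha}$, and let $\eta$ be small. Take a control at density $\tilde\alpha$ with $\pi\equiv1$, $b\equiv0$, $\E w\ge0$, and $\E d(X_1)^2\le\eta^{10}$.

Brownian motion stopped at $\pm1$, run on its second moment clock, gives a cube control $w^0$. Here $(\E w^0_t)^2$ is the probability of not having stopped, which is at least $1-t$. Use $w^0$ with probability $\vartheta$ and $w$ otherwise. Put $t_1=1-\alpha\eta^2/\vartheta^2$ and $\tilde\sigma_t=(1-\eta)\sigma_t+\eta1_{t>t_1}$. Then
\[
\sqrt\alpha\,\|\tilde\sigma_t-1\|_{L^2}\le(1-\vartheta)\E w_t+\vartheta\sqrt{1-t},
\]
so this is a control at density $\alpha$. Its endpoint is $(1-\eta)X_1+\eta(B_1-B_{t_1})$. By the Gaussian tail bound, its $L^2$ distance from $(1-\eta/2)I$ is $O(\eta^5)$.

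Run the corresponding algorithm of \cite{HSS} and take signs. Since $\|A\|_{\rm op}=O(1)$, with high probability we get $x\in\{\pm1\}^n$ such that $Ax$ is within $\eta^4\sqrt n$ of $((1-\eta/2)I)^m$. By (a), for small $\eta$ every unit $y$ satisfies
\[
(1-\eta^3)\langle y,Ax\rangle-\eta^3\|A^Ty\|_1\le(1-\eta/2)\kappa\|y\|_1+\eta^4\sqrt n-\eta^3\|A^Ty\|_1\le(1-\eta/4)\kappa\|y\|_1 .
\]
By separation, there is $x^1\in(1-\eta^3)x+\eta^3[-1,1]^n$ with $\|Ax^1\|_\infty\le(1-\eta/4)\kappa$. Linear programming finds such a point. Apply (b) to it with $\delta=4\eta^3$. The loss $O(\eta^{3/2}\log^2(1/\eta))+o(1)$ is below $\eta\kappa/4$ for small $\eta$ and large $n$.
\end{proof}

\section{Conclusion}

For Gaussian binary perceptrons with interval constraints, the random dual with an arbitrarily ordered $\cc$-sequence is an exact dual of the Lipschitz control problem. Each lifting level gives a barrier, and the barriers converge to the Lipschitz residual energy and threshold. For the SBP, Conjecture 1 of \cite{S26}, with $\alpha^{(r)}$ as defined here, is now equivalent to the statement that no polynomial time algorithm succeeds above $\alpha_L$.

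Three further questions remain: \textbf{\emph{(i)}} whether, for $\alpha>\alpha_L$, the value $\psi_r$ is attained with finite $\cc$; \textbf{\emph{(ii)}} which orderings of $\cc$ are optimal, and how far the limit lies below $1.6021$ for $\kappa=1$; and \textbf{\emph{(iii)}} what happens for nonconvex constraint sets, where the tangent inequality \eqref{eq:tangent} is not available.

\begin{thebibliography}{99}\small
\bibitem{ALS} E. Abbe, S. Li, A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. FOCS 2021.
\bibitem{APZ} B. Aubin, W. Perkins, L. Zdeborov\'a. Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52, 2019.
\bibitem{AC} A. Auffinger, W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335, 2015.
\bibitem{Bald} C. Baldassi, R. Della Vecchia, C. Lucibello, R. Zecchina. Clustering of solutions in the symmetric binary perceptron. \emph{J. Stat. Mech.}, 2020.
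\bibitem{BS} N. Bansal, J. Spencer. On-line balancing of random inputs. \emph{Random Structures Algorithms} 57, 2020.
\bibitem{BEKZ} D. Barbier, A. El Alaoui, F. Krzakala, L. Zdeborov\'a. On the atypical solutions of the symmetric binary perceptron. \emph{J. Phys. A} 57, 2024.
\bibitem{AMS} A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. \emph{Ann. Probab.} 49, 2021.
\bibitem{AS} A. El Alaoui, M. Sellke. Algorithmic pure states for the negative spherical perceptron. arXiv:2010.15811.
\bibitem{Fan} K. Fan. A minimax inequality and applications. In \emph{Inequalities III}, Academic Press, 1972.
\bibitem{GKPX} D. Gamarnik, E. K{\i}z{\i}lda\u{g}, W. Perkins, C. Xu. Algorithms and barriers in the symmetric binary perceptron model. FOCS 2022.
\bibitem{HS} B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{Comm. Pure Appl. Math.} 78, 2025.
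\bibitem{HSS} B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\bibitem{JT} A. Jagannath, I. Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.} 144, 2016.
\bibitem{MZ} A. Montanari, K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\bibitem{PX} W. Perkins, C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. STOC 2021.
\bibitem{Rab} P. H. Rabinowitz. \emph{Minimax Methods in Critical Point Theory with Applications to Differential Equations}. CBMS 65, AMS, 1986.
\bibitem{S25} M. Stojnic. Binary perceptron computational gap -- a parametric fl RDT view. arXiv:2511.01037.
\bibitem{S26} M. Stojnic. Parametric RDT approach to computational gap of symmetric binary perceptron. arXiv:2601.10628.
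\bibitem{S26b} M. Stojnic. Ultrametric OGP -- parametric RDT symmetric binary perceptron connection. arXiv:2604.19712.
\bibitem{ZS} D. Zhang, H. Sun. The regular algorithmic capacity of the binary perceptron. arXiv:2612.20896.
\end{thebibliography}
\end{document}
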